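\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\Res}{Res}

\title{\LARGE \bf Sharp Error Bounds for Interleaved Projected Gradient Descent
in Safe Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the interleaved training scheme of Cao and Borrelli, in which each imitation step is followed by gradient steps on the distance to the safe actions. If the two kinds of steps have relative errors $\kappa$ and $\kappa_S$, their theorem bounds the limiting distance to the constrained optimum when $\kappa+\kappa_S<1$. We determine the exact worst case in their model. A bound proportional to the infeasibility of the demonstrations exists if and only if $\kappa^2+\kappa_S^2<1$. We give the optimal constant in closed form and remove their boundedness hypothesis. We then show that the error floor disappears for smooth nonlinear policies with a uniformly positive tangent kernel, provided the safety steps contract the violation. For any condition number and any number of safety steps, the limiting error is $O(\sqrt\eta)$ in the imitation step size $\eta$, and decreasing steps give convergence to the optimum. The order $\sqrt\eta$ is optimal over convex safe sets. Without positivity of the kernel, the scheme finds approximate KKT points.
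\end{abstract}

\section{Introduction}

A safety filter replaces an unsafe action by a nearby safe one. Cao and Borrelli~\cite{cao} use such a filter to train a policy that can later run without it: after each imitation step, they take several gradient steps toward the filtered actions. Their main result~\cite[Thm.~1]{cao} assumes that imitation and safety steps move the policy outputs with relative errors $\kappa$ and $\kappa_S$. If $\kappa+\kappa_S<1$, the number of safety steps diverges, and the violations stay bounded, then the distance $e_t$ to the constrained optimum satisfies
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}e_t\le\frac{\kappa+\kappa_S}{1-\kappa-\kappa_S}\,d,
\end{equation}
where $d$ is the distance of the demonstrations from the safe set. They describe this bound as conservative, and report $\kappa_S\gtrsim0.94$ when few states need a correction. To our knowledge,~\eqref{eq:old} is the best guarantee known for this scheme with nonlinear policies. We ask: \textit{how large can the error really be, and when does it vanish?}

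One line of work concerns \emph{inexact projected gradients}, with absolute errors~\cite{schmidt}, relative gradient errors~\cite{hallak}, or feasible projections computed to a relative tolerance~\cite{aguiar}. The proof of~\eqref{eq:old} follows this line and adds up the errors by the triangle inequality. A second line replaces projections by \emph{feasibility steps}~\cite{polyak,nedic,chakraborty} or by nonexpansive maps~\cite{yamada}. It gives exact convergence with vanishing steps for convex problems, which here correspond to affine policies.

For nonconvex problems, Davis and Drusvyatskiy~\cite{davis} use the Moreau envelope as a Lyapunov function. Their technique has been applied to methods with retractions~\cite{dds}, to switching subgradients~\cite{huang}, and to exact penalties~\cite{yang}. Related proximal arguments yield global optimality under hidden convexity~\cite{fhh,fhlw}. Sec.~\ref{sec:penalty} borrows these ideas. Its new step is to control a whole safety block, which solves no constrained subproblem and need not be close to a projection.

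Our contributions are:
\begin{itemize}
\item A bound under the relative-error assumptions of~\cite{cao} that holds for $\kappa^2+\kappa_S^2<1$, needs no boundedness hypothesis, and has a smaller constant than~\eqref{eq:old} unless both errors are zero (Theorem~\ref{thm:main}).
\item Matching examples for both the constant and the region (Theorem~\ref{thm:sharp}), and the exact worst case in the limit of small steps (Proposition~\ref{prop:small}).
\item For smooth policies, convergence guarantees with no joint condition on $\kappa$ and $\kappa_S$, including exact convergence under a positive tangent kernel (Theorem~\ref{thm:smooth}), and a matching lower bound on the constant-step error (Proposition~\ref{prop:sqrt}).
\end{itemize}

\section{Problem Formulation}

We use the setting of~\cite{cao}. The data are states $x_i$, demonstrated actions $\bar u_i$, and nonempty closed convex sets $\C(x_i)$ of safe actions, for $i=1,\dots,N$. For a differentiable policy $\pi_\theta$, let $v(\theta)$ stack the actions $\pi_\theta(x_i)$. Let $\bar u$ stack the demonstrations, and let $\C=\prod_i\C(x_i)$. Outputs carry the inner product $\langle a,b\rangle=a^\top b/N$, and parameters carry the Euclidean one.

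Write $\Pi$ for the projection onto $\C$, $r(w)=w-\Pi w$, and $D(w)=\|r(w)\|$. With $\ell(w)=\frac12\|w-\bar u\|^2$, the training problem is
\begin{equation}\label{eq:problem}
\min_\theta\ \ell(v(\theta))\quad\text{subject to}\quad v(\theta)\in\C .
\end{equation}
Let $G(\theta)$ be the Jacobian of $v$, let $G^*=G^\top/N$ be its adjoint, and let $H=GG^*$ be the tangent kernel. The \emph{performance step} and the \emph{safety step} are gradient steps on $\ell\circ v$ and $\frac12D^2\circ v$:
\begin{align*}
P_\eta(\theta)&=\theta-\eta\,G(\theta)^*(v(\theta)-\bar u),\\
S_\beta(\theta)&=\theta-\beta\,G(\theta)^*r(v(\theta)).
\end{align*}
Interleaving with refreshed targets is the iteration
\begin{equation}\label{eq:scheme}
\theta_{t+1}=S_\beta^{K_t}\bigl(P_{\eta_t}(\theta_t)\bigr),\qquad K_t\ge1 .
\end{equation}
In~\cite[Thm.~1]{cao}, $\eta_t$ is constant. Within iteration $t$, put $\theta^{(k)}=S_\beta^k(P_{\eta_t}(\theta_t))$, $v^{(k)}=v(\theta^{(k)})$, and $r_k=r(v^{(k)})$. We also write
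\begin{gather*}
v_t=v(\theta_t),\qquad z_t=v^{(0)},\qquad D_t=D(v_t),\\
v^\star=\Pi\bar u,\qquad d=D(\bar u),\qquad e_t=\|v_t-v^\star\|.
\end{gather*}
The point $v^\star$ minimizes $\ell$ over $\C$. \emph{From now on we translate the outputs so that $\bar u=0$}, which gives $\|v^\star\|=d$.

We use three standard properties of projections~\cite{bauschke}. Every point of the segment from $w$ to $\Pi w$ projects to $\Pi w$, and for all $w,w'$ and all $p\in\C$,
\begin{gather}
\langle r(w),p-\Pi w\rangle\le0,\label{eq:normal}\\
\|\Pi w-\Pi w'\|^2+\|r(w)-r(w')\|^2\le\|w-w'\|^2.\label{eq:firm}
\end{gather}

\section{Inexact Projected Gradient Descent}
\label{sec:inexact}

This section uses only the two assumptions of~\cite{cao}, which we restate with $\bar u=0$.

\begin{assumption}[Performance steps]\label{asm:perf}
For some $\kappa\in[0,1)$, $0<\alpha_{\min}\le\alpha_t\le\alpha_{\max}\le1$, and $0\le\sigma_t\to0$,
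\[
z_t=(1-\alpha_t)v_t+\delta_t,\qquad
\|\delta_t\|\le\kappa\alpha_t\|v_t\|+\sigma_t .
\]
\end{assumption}

\begin{assumption}[Safety steps]\label{asm:safe}
For some $\kappa_S\in[0,1)$ and $b_{\min}\in(0,1]$, each safety step has the form
\[
v^{(k+1)}=v^{(k)}-b_kr_k+\xi_k,\qquad\|\xi_k\|\le\kappa_Sb_k\|r_k\|,
\]
with $b_k\in[b_{\min},1]$.
\end{assumption}

A step with $r_k=0$ does not move, so it satisfies Assumption~\ref{asm:safe} automatically. Throughout this section,
\[
c=\sqrt{1-\kappa_S^2},\qquad\tau=\kappa_S/c,\qquad\rho=1-b_{\min}(1-\kappa_S).
\]

\subsection{One-Step Estimates}

For a reference point $x$ in output space, define the potential
\[
U_x(w)=\|\Pi w-x\|+\tau D(w).
\]
The second term accounts for all the drift that later safety steps can cause. Since $1+\tau^2=c^{-2}$, inequality~\eqref{eq:firm} and Cauchy--Schwarz give
\begin{equation}\label{eq:lip}
\|\Pi w-\Pi w'\|+\tau|D(w)-D(w')|\le\|w-w'\|/c .
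\end{equation}
In particular, $U_x$ is $(1/c)$-Lipschitz.

\begin{proposition}[Safety step]\label{prop:safe}
Under Assumption~\ref{asm:safe}, for every $x$,
\[
\|r_{k+1}\|\le\rho\|r_k\|,\qquad U_x(v^{(k+1)})\le U_x(v^{(k)}).
\]
\end{proposition}

\begin{proof}
The point $w'=v^{(k)}-b_kr_k$ has $\Pi w'=\Pi v^{(k)}$ and $D(w')=(1-b_k)\|r_k\|$. The first claim, which is already in~\cite{cao}, follows from $\|r_{k+1}\|\le D(w')+\|\xi_k\|$. Applying~\eqref{eq:lip} to $v^{(k+1)}$ and $w'$ gives
\begin{multline*}
\|\Pi v^{(k+1)}-\Pi v^{(k)}\|+\tau\|r_{k+1}\|\\
\le\tau(1-b_k)\|r_k\|+\|\xi_k\|/c\le\tau\|r_k\|.
\end{multline*}
The triangle inequality yields the second claim.
\end{proof}

The error of a performance step scales with the distance to the demonstrations. We therefore track both $U_{v^\star}$ and $U_0$. For $a\ge0$, let
\begin{equation}\label{eq:F}
F(a)=\tau d+\max_{0\le s\le a}\Bigl\{\sqrt{d^2+a^2-s^2}+\tau s\Bigr\}.
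\end{equation}
The expression in braces is concave in $s$ and is maximized at $s=\min\{a,\kappa_S\sqrt{d^2+a^2}\}$. Hence
\[
F(a)=\begin{cases}
(1+\tau)d+\tau a,&a\le\tau d,\\
\tau d+\sqrt{d^2+a^2}/c,&a\ge\tau d,
\end{cases}
\]
so $F$ is nondecreasing and $(1/c)$-Lipschitz.

\begin{proposition}[Performance step]\label{prop:perf}
Let $v\in\C$, $\alpha\in(0,1]$, $\|y\|\le a$, and $z=(1-\alpha)v+\alpha y$. Then $D(z)\le\alpha(d+a)$ and
\begin{align}
U_{v^\star}(z)&\le(1-\alpha)\|v-v^\star\|+\alpha(\tau d+a/c),\label{eq:Ustar}\\
U_0(z)&\le(1-\alpha)\|v\|+\alpha F(a).\label{eq:Uzero}
\end{align}
\end{proposition}

\begin{proof}
The point $p=(1-\alpha)v+\alpha v^\star$ lies in $\C$, and $\|z-p\|\le\alpha(d+a)$. This is the first claim.

Let $z^\circ=(1-\alpha)v$, so that $D(z^\circ)\le\alpha d$. Since $(1-\alpha)v^\star$ projects to $v^\star$, we have $\|\Pi z^\circ-v^\star\|\le(1-\alpha)\|v-v^\star\|$. Now~\eqref{eq:Ustar} follows from $\|z-z^\circ\|\le\alpha a$ and~\eqref{eq:lip}.

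For~\eqref{eq:Uzero}, put $n=r(z)/\alpha$ and $q=y-n$. Then $\Pi z=(1-\alpha)v+\alpha q$, so
\[
U_0(z)\le(1-\alpha)\|v\|+\alpha(\|q\|+\tau\|n\|).
\]
Because $p-\Pi z=\alpha(v^\star-q)$, inequality~\eqref{eq:normal} gives $\langle n,q\rangle\ge\langle n,v^\star\rangle\ge-d\|n\|$. With $s=\|n\|-d\le a$, we obtain
\[
a^2\ge\|q+n\|^2\ge\|q\|^2+s^2-d^2 .
\]
Thus $\|q\|+\tau\|n\|\le\tau d+\sqrt{d^2+a^2-s^2}+\tau s$. If $s<0$, replacing $s$ by $0$ only increases the right side. It is therefore at most $F(a)$.
\end{proof}

\subsection{The Exact Worst Case}

For $\kappa^2+\kappa_S^2<1$, that is, for $\kappa<c$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
\dfrac{1+\tau}{1-\kappa\tau},&\kappa(1+\tau+\tau^2)\le\tau,\\[2ex]
\dfrac{c}{\sqrt{1-\kappa^2}-\kappa_S},&\text{otherwise},
\end{cases}
\end{equation}
and $E=\tau+\kappa\Gamma/c$. In the second case,
\[
E=\frac{\kappa_S}{\sqrt{1-\kappa_S^2}}+\frac{\kappa}{\sqrt{1-\kappa^2}-\kappa_S}.
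\]

\begin{theorem}[Error of interleaved training]\label{thm:main}
Suppose that~\eqref{eq:scheme} satisfies Assumptions~\ref{asm:perf} and~\ref{asm:safe}, that $K_t\to\infty$, and that $\kappa^2+\kappa_S^2<1$. Then $D_t\to0$, $\limsup_t\|v_t\|\le\Gamma d$, and
\begin{equation}\label{eq:new}
\limsup_{t\to\infty}e_t\le E\,d .
\end{equation}
In particular, $v_t\to v^\star$ if $d=0$.
\end{theorem}

\begin{proof}
The map $R\mapsto F(\kappa R)$ is a nondecreasing contraction of $[0,\infty)$ with modulus $\kappa/c$. We first check that its fixed point is $\Gamma d$. This is clear for $d=0$, so let $d>0$. In the first case of~\eqref{eq:Gamma}, $\kappa\Gamma\le\tau$ and $\Gamma=1+\tau+\tau\kappa\Gamma$, as required. In the second case, $F(\tau d)=(1+\tau+\tau^2)d>\tau d/\kappa$, so the fixed point has $\kappa R>\tau d$. It then solves $cR-\kappa_Sd=\sqrt{d^2+\kappa^2R^2}$, and hence
\[
(c^2-\kappa^2)R^2-2c\kappa_SdR-c^2d^2=0.
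\]
The only positive root is $\Gamma d$.

Put $R_t=\|\Pi v_t\|$ and $\hat e_t=\|\Pi v_t-v^\star\|$. Since $\|v_t\|\le R_t+D_t$, there is $y_t$ with $\|y_t\|\le\kappa R_t$ and $\|\delta_t-\alpha_ty_t\|\le\alpha_tD_t+\sigma_t$. Therefore
\begin{equation}\label{eq:zprime}
z_t'=(1-\alpha_t)\Pi v_t+\alpha_ty_t
\end{equation}
satisfies $\|z_t-z_t'\|\le D_t+\sigma_t$. Let $\zeta_t=(D_t+\sigma_t)/c$. Proposition~\ref{prop:safe} and~\eqref{eq:lip} give
\begin{equation}\label{eq:chain}
\|\Pi v_{t+1}-x\|\le U_x(z_t)\le U_x(z_t')+\zeta_t
\end{equation}
for every $x$. Together with Proposition~\ref{prop:perf}, we obtain
\begin{align}
R_{t+1}&\le(1-\alpha_t)R_t+\alpha_tF(\kappa R_t)+\zeta_t,\label{eq:recR}\\
\hat e_{t+1}&\le(1-\alpha_t)\hat e_t+\alpha_t(\tau d+\kappa R_t/c)+\zeta_t,\label{eq:rece}\\
D_{t+1}&\le\rho^{K_t}(d+R_t+D_t+\sigma_t).\label{eq:recD}
\end{align}

Let $w_t=\max\{R_t-\Gamma d,0\}$ and $\gamma=\alpha_{\min}(1-\kappa/c)>0$. By~\eqref{eq:recR}, $w_{t+1}\le(1-\gamma)w_t+\zeta_t$. By~\eqref{eq:recD} and $\rho^{K_t}\to0$, the sum $Y_t=w_t+2D_t/c$ then satisfies
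\[
Y_{t+1}\le\bigl(\max\{1-\gamma,\tfrac12\}+o(1)\bigr)Y_t+o(1).
\]
Hence $Y_t\to0$, which proves the first two claims. Now $\zeta_t\to0$ and $\limsup_t(\tau d+\kappa R_t/c)\le Ed$. Since $\alpha_t\ge\alpha_{\min}$, recursion~\eqref{eq:rece} gives $\limsup_t\hat e_t\le Ed$. Finally, $|e_t-\hat e_t|\le D_t\to0$.
\end{proof}

To compare~\eqref{eq:new} with~\eqref{eq:old}, note that $F(a)\le(1+\tau)d+a/c$. This gives $\Gamma\le1+E$, and so
\[
E\le\frac{\kappa+\kappa_S}{\sqrt{1-\kappa_S^2}-\kappa}.
\]
The right side is smaller than the constant in~\eqref{eq:old} whenever $\kappa_S>0$. For $\kappa_S=0$ we have $E=\kappa/\sqrt{1-\kappa^2}$ in place of $\kappa/(1-\kappa)$. Table~\ref{tab:constants} lists some values.

\begin{table}[t]
\centering
\caption{Bounds on $\limsup_te_t/d$. The last column is the worst case as $\alpha_{\max}\to0$.}
\label{tab:constants}
\footnotesize
\begin{tabular}{@{}ccccc@{}}
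\toprule
$\kappa$&$\kappa_S$&Bound~\eqref{eq:old}&Exact value $E$&$\tan(\phi+\psi)$\\
\midrule
0.50&0&1&0.577&0.577\\
0.25&0.25&1&0.606&0.553\\
0.45&0.45&9&1.520&1.351\\
0.60&0.60&none&3.750&3.429\\
0.10&0.94&none&4.274&3.949\\
\bottomrule
\end{tabular}
\end{table}

We next show that no better bound in terms of $\kappa$, $\kappa_S$, and $d$ exists. Write $\phi=\arcsin\kappa$ and $\psi=\arcsin\kappa_S$, so that $\kappa^2+\kappa_S^2<1$ means $\phi+\psi<\pi/2$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\kappa,\kappa_S\in[0,1)$ and any schedule $K_t\to\infty$. Each of the following occurs in a run of~\eqref{eq:scheme} with constant step sizes that satisfies Assumptions~\ref{asm:perf} and~\ref{asm:safe} and has $\sup_tD(z_t)<\infty$.

(a) If $\kappa^2+\kappa_S^2<1$, a $C^\infty$ policy has $d>0$ and $\limsup_te_t=Ed$.

(b) If $\kappa^2+\kappa_S^2<1$, an affine policy has $d>0$ and $e_t\to d\tan(\phi+\psi)$.

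(c) If $\kappa^2+\kappa_S^2\ge1$, an affine policy has $d=0$ and $e_t\to1$.

In (b) and (c), $\alpha_t$ can be any constant in $(0,1]$.
\end{theorem}

\begin{proof}
All examples have $N=1$.

(a) We construct the outputs first and the policy afterwards. Fix $d>0$ and let
\[
\C=\mathbb R\times[d,\infty)\times\{0\},\qquad v_0=v^\star=(0,d,0).
\]
Take $\alpha_t=b_k=1$ and $\sigma_t=0$. At iteration $t$, put $a=\kappa R_t$, where $R_t=\|\Pi v_t\|$. Choose $z_t$ and a unit vector $u$ as follows.
\begin{itemize}
\item If $t$ is not a perfect square, let $s$ attain the maximum in~\eqref{eq:F}. Set $z_t=(\sqrt{a^2-s^2},-s,0)$ and $u=\Pi z_t/\|\Pi z_t\|$.
\item If $t$ is a perfect square, set $z_t=(ca,-\kappa_Sa,0)$ and $u=(1,0,0)$.
\end{itemize}
In the safety block, set
\[
v^{(k+1)}=\Pi v^{(k)}+\kappa_S\|r_k\|\bigl(cu+(0,0,\kappa_S)\bigr).
\]
The last factor is a unit vector, so Assumption~\ref{asm:safe} holds. Since $\C$ is invariant under translation by nonnegative multiples of $u$, each step moves the projection by $c\kappa_S\|r_k\|u$, and $r_{k+1}=(0,0,\kappa_S^2\|r_k\|)$. Summing over the block,
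\begin{equation}\label{eq:block}
\Pi v_{t+1}=\Pi z_t+\tau\bigl(1-\kappa_S^{2K_t}\bigr)D(z_t)\,u .
\end{equation}
Moreover $r(v_t)\perp\Pi v_t$, so $\|z_t\|=\kappa R_t\le\kappa\|v_t\|$ and Assumption~\ref{asm:perf} holds. The proof of Theorem~\ref{thm:main} uses only the outputs, so $R_t$ and $D(z_t)$ are bounded.

At nonsquare $t$,~\eqref{eq:block} gives $R_{t+1}=F(\kappa R_t)-o(1)$. The map $R\mapsto F(\kappa R)$ is a contraction and the gaps between squares diverge, so $R_t\to\Gamma d$ along the squares. At square $t$,
\[
\hat e_{t+1}=ca+\tau(d+\kappa_Sa)-o(1)=\tau d+a/c-o(1),
\]
which tends to $Ed$. With Theorem~\ref{thm:main}, $\limsup_te_t=Ed$.

To obtain a policy, number all steps consecutively by $j=0,1,\dots$, omitting safety steps with zero residual. Let $w_j$ be the output before step $j$. Put $g_j=w_j$ for a performance step and $g_j=r(w_j)$ for a safety step. In both cases $g_j\ne0$. Choose a $C^\infty$ curve $v:\mathbb R\to\mathbb R^3$ with $v(j)=w_j$ and $v'(j)=-g_j/\|g_j\|^2$ for all $j$. With $\theta_0=0$ and $\eta=\beta=1$, step $j$ sends $\theta=j$ to $j-\langle v'(j),g_j\rangle=j+1$. Thus~\eqref{eq:scheme} produces the prescribed outputs.

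(b), (c) Let $\vartheta=\min\{\phi+\psi,\pi/2\}$, $g=(\sin\psi,\cos\psi)$, and
\[
v(\theta)=(\sin\vartheta,\cos\vartheta)+\theta g,\qquad\C=\mathbb R\times[\cos\vartheta,\infty).
\]
Then $v^\star=(0,\cos\vartheta)$ and $d=\cos\vartheta$. Take $\theta_0=0$ and any $\eta,\beta\in(0,1]$. For $\theta\le0$,
\begin{align*}
P_\eta(\theta)&=(1-\eta)\theta-\eta\cos(\vartheta-\psi),\\
S_\beta(\theta)&=(1-\beta c^2)\theta .
\end{align*}
All parameters therefore stay in $[-1,0]$, and $\theta_t\to0$. Hence $e_t\to\sin\vartheta$, which is the claimed limit in both cases. With $\alpha_t=\eta$ and $b_k=\beta$, the errors are $\delta_t=\eta(I-gg^\top)v_t$ and $\xi_k=\beta(I-gg^\top)r_k$. Their norms satisfy $\|\xi_k\|=\kappa_S\beta\|r_k\|$ and
\[
\|\delta_t\|=\eta\sin(\vartheta-\psi)\le\kappa\eta\le\kappa\eta\|v_t\|+|\theta_t|.
\]
Both assumptions thus hold, with $\sigma_t=|\theta_t|$.
\end{proof}

Example (a) uses full steps. For small steps, example (b) is asymptotically the worst.

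\begin{proposition}[Small performance steps]\label{prop:small}
In the setting of Theorem~\ref{thm:main}, suppose $\kappa'=\kappa+4\alpha_{\max}$ satisfies $\kappa'^2+\kappa_S^2<1$, and let $\phi'=\arcsin\kappa'$. Then $\limsup_te_t\le E'd$, where
\[
E'=\tan(\phi'+\psi)+\alpha_{\max}\tau(1+\kappa\Gamma).
\]
Hence the worst value of $\limsup_te_t/d$ tends to $\tan(\phi+\psi)$ as $\alpha_{\max}\to0$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $d>0$. Write~\eqref{eq:zprime} as $z=v+\alpha(y-v)$ with $v=\Pi v_t$, and let $p=\Pi z$. If $\|p-v^\star\|\le d\tan(\phi'+\psi)$, then $U_{v^\star}(z)\le E'd+o(1)$, because $D(z)\le\alpha(d+\kappa R_t)$.

Otherwise let $u$ and $n$ be the unit vectors along $p-v^\star$ and $r(z)$, with $n=0$ if $z\in\C$. Put $w=u+\tau n$. By~\eqref{eq:normal}, the products $\langle n,u\rangle$, $\langle n,p-v\rangle$, and $\langle v^\star,u\rangle$ are nonnegative. The first two give
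\begin{align*}
U_{v^\star}(z)&\le\langle u,z-v^\star\rangle+\tau\langle n,z-v\rangle\\
&\le\hat e_t+\alpha\langle w,y-v\rangle .
\end{align*}
The component of $w$ along $u$ is at least $1$, and its orthogonal component has norm at most $\tau$. So $\|w\|\ge1$ and $\angle(w,u)\le\psi$. Likewise, the component of $p$ along $u$ is at least $\|p-v^\star\|$, and its orthogonal component has norm at most $d$. So $\angle(u,p)\le\pi/2-\phi'-\psi$. Adding the angles gives $\langle w,p\rangle\ge\kappa'\|w\|\|p\|$.

Since $\|p-v\|\le\|z-v\|\le2\alpha\|v\|$ and $\|v\|\ge d$, it follows that
\begin{align*}
\langle w,y-v\rangle&\le\|w\|\|v\|\bigl(\kappa-\kappa'+2\alpha(1+\kappa')\bigr)\\
&\le-2\alpha_{\max}(1-\kappa')d .
\end{align*}
By~\eqref{eq:chain}, the two cases combine to $\hat e_{t+1}\le\max\{E'd,\hat e_t-\epsilon\}+o(1)$ for a fixed $\epsilon>0$. Hence $\limsup_t\hat e_t\le E'd$. The last claim follows from Theorem~\ref{thm:sharp}(b).
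\end{proof}

\section{Connection with Exact Safety Penalties}
\label{sec:penalty}

Assumptions~\ref{asm:perf} and~\ref{asm:safe} allow the two errors to be unrelated. For a smooth policy and small steps, however, both kinds of steps use almost the same Jacobian. One iteration then makes progress on an exact penalty function, although the algorithm never evaluates that function. We replace both assumptions by the following one.

\begin{assumption}[Smoothness and contraction]\label{asm:smooth}
(i) The Jacobian $G$ is $L$-Lipschitz in operator norm, and $\|G(\theta)\|^2\le M$ for all $\theta$, where $M>0$. (ii) For some $\rho\in(0,1)$, every safety step of the run satisfies $\|r_{k+1}\|\le\rho\|r_k\|$.
\end{assumption}

By Proposition~\ref{prop:safe}, part (ii) follows from Assumption~\ref{asm:safe} with any $\kappa_S<1$. It also holds, with $\rho=1-\beta m/2$, at each step where $H(\theta^{(k)})\succeq mI$, $\beta M\le1$, and $\beta LM\|r_k\|\le m$, because
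\[
\|r_{k+1}\|\le\|(I-\beta H(\theta^{(k)}))r_k\|+\tfrac12L\beta^2M\|r_k\|^2 .
\]
This criterion does not depend on how many states need a correction.

Let $N_\C(p)$ be the normal cone of $\C$ at $p$. Given $\Lambda>0$, define
\[
\Res(\theta)=\inf_{p,y}\bigl\{\|v(\theta)-p\|+\|G(\theta)^*(v(\theta)+y)\|\bigr\},
\]
where $p\in\C$, $y\in N_\C(p)$, and $\|y\|\le\Lambda$. This residual vanishes exactly at the Karush--Kuhn--Tucker (KKT) points of~\eqref{eq:problem} that have a multiplier of norm at most $\Lambda$.

\begin{theorem}[Interleaving with smooth policies]\label{thm:smooth}
There are constants $\Lambda,A,\varepsilon>0$, depending only on $M,L,\beta,\rho,d$, and $\|v_0\|$, with the following property. Let a run of~\eqref{eq:scheme} with arbitrary $K_t\ge1$ satisfy Assumption~\ref{asm:smooth}, $0<\eta_t\le\varepsilon$, and $\eta_{t+1}\ge\sqrt\rho\,\eta_t$. Then there is $t_0\le A\log(2+1/\eta_0)$ such that:

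(a) If $\sum_{t<T}\eta_t^2\le\varepsilon$, where $T\le\infty$, then
\[
\sum_{t_0\le t<T}\eta_t\Res(\theta_t)^2\le A .
\]

(b) If, for some $m>0$, $H(\theta_t)\succeq mI$ and $\eta_t\le\varepsilon m$ for all $t$, then for $t\ge t_0$ we have $D_{t+1}\le A\rho^{K_t}\eta_t$ and $e_t^2\le4V_t$, where $V_{t_0}\le A$ and
\begin{equation}\label{eq:linear}
V_{t+1}\le(1-m\eta_t/10)V_t+A\eta_t^2 .
\end{equation}
In particular, a constant step $\eta$ gives $\limsup_te_t^2\le40A\eta/m$. If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $v_t\to v^\star$. The choice $\eta_t=20/(m(t+t_1))$, with $t_1$ large, gives $e_t^2=O(1/t)$.
\end{theorem}

\begin{proof}
Let $q=\sqrt\rho$, $Q=1/(1-q)$, $W=1+2\beta MQ^2$, and
\begin{gather*}
B=\|v_0\|+(\|v_0\|+d)W,\qquad R=d+2(B+1),\\
\Lambda=RW,\qquad\lambda=\bigl(M+2L(R+\Lambda)\bigr)^{-1}.
\end{gather*}
Implied constants depend only on the quantities listed in the theorem. We take $\varepsilon\le\min\{1,1/M\}$ small in terms of them.

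\emph{Step 1: the envelope.} Let $h=\ell+\Lambda D$, a $1$-strongly convex function. By~\eqref{eq:normal}, $\langle v^\star,w-v^\star\rangle\ge\langle v^\star,r(w)\rangle\ge-dD(w)$. Since $\Lambda\ge d$, this gives $h(w)-h(v^\star)\ge\frac12\|w-v^\star\|^2$. Define
\[
V_t=\min_s\Bigl\{h(v(\theta_t+s))+\frac{\|s\|^2}{2\lambda}\Bigr\}-h(v^\star)\ge0 .
\]
The minimum exists by coercivity. Let $s_t$ be a minimizer and $\hat v_t=v(\theta_t+s_t)$. As $\lambda M\le1$,
\begin{equation}\label{eq:eV}
e_t^2\le2\|\hat v_t-v^\star\|^2+2M\|s_t\|^2\le4V_t .
\end{equation}
Call $t$ \emph{regular} if $D_t\le QMR\eta_t$ and $V_t\le(B+1)^2$. By~\eqref{eq:eV}, a regular $t$ has $\|v_t\|\le R$.

\emph{Step 2: the initial phase.} Whenever $\|v_t\|\le R$,
\begin{equation}\label{eq:moves}
\|z_t-v_t\|\le MR\eta_t,\qquad\sum_{k<K_t}\|r_k\|\le QD(z_t).
\end{equation}
Also, safety step $k$ moves the output by at most $\beta M\|r_k\|$. Let $t_0$ be the first $t$ with $D_t\le QMR\eta_t$. If $t<t_0$ and $\|v_t\|\le R$, then $MR\eta_t<D_t/Q$, so $D(z_t)\le(2-q)D_t$. With $q'=q(2-q)<1$, we get
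\[
D_{t+1}\le qq'D_t,\qquad\|v_{t+1}-v_t\|\le(W/Q)D_t .
\]
By induction, $\|v_t\|\le\|v_0\|+WD_0\le B$ for all $t\le t_0$. Until time $t_0$, the ratio $D_t/\eta_t$ shrinks by the factor $q'$ at each iteration, so $t_0=O(\log(2+1/\eta_0))$. Finally,
\begin{equation}\label{eq:V0}
V_{t_0}\le h(v_{t_0})\le B^2/2+O(\varepsilon),
\end{equation}
so $t_0$ is regular.

\emph{Step 3: descent over one iteration.} Let $t$ be regular, and drop the index $t$ from $\eta_t,s_t,\hat v_t$. By~\eqref{eq:moves}, $D(z_t)\le(Q+1)MR\eta$. Using $q(Q+1)\le Q$, we obtain
\begin{gather}
D_{t+1}\le\rho^{K_t}(Q+1)MR\eta\le QMR\eta_{t+1},\label{eq:feas}\\
\beta\sum_{k<K_t}\|r_k\|\le\Lambda\eta.\label{eq:weight}
\end{gather}
Thus the total weight of the block is at most $\Lambda\eta$, whatever its length. In particular, $\|\theta^{(k)}-\theta_t\|=O(\eta)$ for $0\le k\le K_t$.

Comparing the minimizer $s$ with $0$ gives
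\begin{equation}\label{eq:prox}
h(\hat v)+\frac{\|s\|^2}{2\lambda}\le h(v_t)=\ell(v_t)+O(\eta).
\end{equation}
Hence $\|s\|=O(1)$ and $\|\hat v\|\le2R$. Since $v$ and $G$ are Lipschitz, Taylor's formula at $\theta_t$ yields
\[
\|G(\theta)s-(\hat v-v(\theta))\|\le\tfrac L2\|s\|^2+O(\eta)
\]
for $\theta=\theta_t$ and for each $\theta=\theta^{(k)}$. Convexity of $\ell$ and~\eqref{eq:normal} give
\begin{align*}
\langle\hat v-v_t,v_t\rangle&\le\ell(\hat v)-\ell(v_t),\\
\langle\hat v-v^{(k)},r_k\rangle&\le D(\hat v)\|r_k\|.
\end{align*}
Combining these estimates with~\eqref{eq:weight},
\begin{align*}
&\langle s,\theta_t-\theta_{t+1}\rangle\\
&\quad=\eta\langle G(\theta_t)s,v_t\rangle+\beta\sum_{k<K_t}\langle G(\theta^{(k)})s,r_k\rangle\\
&\quad\le\eta\bigl[h(\hat v)-\ell(v_t)+\tfrac L2(R+\Lambda)\|s\|^2\bigr]+O(\eta^2)\\
&\quad\le-\eta\|s\|^2/(4\lambda)+O(\eta^2).
\end{align*}
The last line uses~\eqref{eq:prox} and $L(R+\Lambda)\le1/(2\lambda)$. Now insert the candidate $s+\theta_t-\theta_{t+1}$ in the definition of $V_{t+1}$. For a constant $A_1$,
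\begin{equation}\label{eq:descent}
V_{t+1}\le V_t-\frac{\eta\|s\|^2}{4\lambda^2}+A_1\eta^2 .
\end{equation}

\emph{Step 4: stationarity.} We use two facts from~\cite[Chs.~8 and~10]{rw}. For finite convex $h$ and $C^1$ maps $v$, the subdifferential of $h\circ v$ is $G^*\partial h(v)$. Every element of $\partial D(w)$ lies in $N_\C(\Pi w)$ and has norm at most $1$. Optimality of $s$ therefore provides $y\in N_\C(\Pi\hat v)$ with $\|y\|\le\Lambda$,
\[
\hat v+y\in\partial h(\hat v),\qquad G(\theta_t+s)^*(\hat v+y)=-s/\lambda .
\]
At a regular $t$ we have $L\|\hat v+y\|\le L(2R+\Lambda)\le1/\lambda$, so
\begin{equation}\label{eq:stat}
\|G(\theta_t)^*(\hat v+y)\|\le2\|s\|/\lambda .
\end{equation}
Take $p=\Pi\hat v$ in the definition of $\Res$. Since $\|v_t-\hat v\|\le\sqrt M\|s\|$ and $\|v_t-p\|\le D_t+\sqrt M\|s\|$, we find
\begin{equation}\label{eq:res}
\Res(\theta_t)=O(\|s_t\|+\eta_t).
\end{equation}

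\emph{Step 5: conclusion.} In case (a), induction with~\eqref{eq:V0}, \eqref{eq:feas}, and~\eqref{eq:descent} shows that every $t\in[t_0,T)$ is regular, with $V_t\le B^2/2+O(\varepsilon)$. Summing~\eqref{eq:descent} gives $\sum_{t_0\le t<T}\eta_t\|s_t\|^2=O(1)$, and~\eqref{eq:res} proves (a).

In case (b), strong convexity gives $h(\hat v)-h(v^\star)\le\frac12\|\hat v+y\|^2$. At a regular $t$, inequality~\eqref{eq:stat}, $H(\theta_t)\succeq mI$, and $m\lambda\le1$ then imply
\[
V_t\le\frac{2\|s\|^2}{m\lambda^2}+\frac{\|s\|^2}{2\lambda}\le\frac{5\|s\|^2}{2m\lambda^2}.
\]
Substituting in~\eqref{eq:descent} gives~\eqref{eq:linear} with $A_1$ in place of $A$. Consequently $V_{t+1}\le\max\{V_t,10A_1\varepsilon\}$. For $10A_1\varepsilon\le1$, this and~\eqref{eq:feas} show that $t+1$ is regular. By induction,~\eqref{eq:linear} and~\eqref{eq:feas} hold for all $t\ge t_0$.

The first two consequences follow by iterating~\eqref{eq:linear}. For the third, put $n=t+t_1$. Then $V_{t+1}\le(1-2/n)V_t+400A/(mn)^2$, and induction gives $V_t=O(1/n)$.
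\end{proof}

Part (b) removes the error floor of~\eqref{eq:old} for unsafe demonstrations and for every ratio $M/m$. The examples in Theorem~\ref{thm:sharp}(b) and (c) have kernels of rank one, so the positivity hypothesis cannot simply be dropped. Part (a) still applies to them. For large $T$, the constant step $\eta=\sqrt{\varepsilon/T}$ gives $\min_{t<T}\Res(\theta_t)^2=O(T^{-1/2})$. These rates concern the unmodified scheme~\eqref{eq:scheme}, and we do not claim that they are optimal among all algorithms.

The constants in Theorem~\ref{thm:smooth} depend on $\C$ only through $d$ and $\rho$. Among such bounds, the order $\sqrt\eta$ is optimal, even for a nearly isotropic linear policy.

\begin{proposition}[Constant-step bias]\label{prop:sqrt}
Let $N=1$, $\nu\in(0,\frac12)$, $\beta\in(0,1]$, $\eta_t=\eta\in(0,\frac14]$, and $K_t\to\infty$. Take $\theta_0=0$, $v(\theta)=H^{1/2}\theta$, and
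\begin{gather*}
H=\left[\begin{smallmatrix}1&\nu&0\\ \nu&1&0\\0&0&1\end{smallmatrix}\right],\\
\C=\{w\in\mathbb R^3:\ |w_1|\le\sqrt\eta\,w_3,\ w_2\ge1\}.
\end{gather*}
Then $d=1$, Assumption~\ref{asm:smooth} holds with constants independent of $\eta$, and $\liminf_te_t\ge\beta\nu\sqrt\eta/6$.
\end{proposition}

\begin{proof}
Here $v^\star=(0,1,0)$. Since $\|H-I\|=\nu$, Assumptions~\ref{asm:perf} and~\ref{asm:safe} hold with $\kappa=\kappa_S=\nu$, $\alpha_t=\eta$, and $b_k=\beta$. So Assumption~\ref{asm:smooth} holds with $L=0$, $M=1+\nu$, and $\rho=1-\beta(1-\nu)$, and Theorem~\ref{thm:main} gives $D_t\to0$.

Put $\omega=\sqrt\eta$, and let $y_t=[v_t]_3$ be the third coordinate of $v_t$. In coordinates $1$ and $3$, the set $\C$ is the cone generated by $(\pm\omega,1)$. Every residual therefore satisfies $-[r]_3\ge\omega|[r]_1|$. Thus no safety step decreases the third coordinate, and $y_t\ge0$. Keeping only the first safety step,
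\[
y_{t+1}\ge(1-\eta)y_t+\beta\omega\,|[r(z_t)]_1| .
\]
Since $[z_t]_1=(1-\eta)[v_t]_1-\eta\nu[v_t]_2$ and $D_t\to0$, we have $|[z_t]_1|\ge\eta\nu-\omega y_t-o(1)$. Projection onto a cone does not increase the norm, so
\[
|[\Pi z_t]_1|\le\omega[\Pi z_t]_3\le\omega(|[z_t]_1|+y_t).
\]
As $\omega\le\frac12$, these bounds give $|[r(z_t)]_1|\ge\eta\nu/2-2\omega y_t-o(1)$. Hence
\[
y_{t+1}\ge(1-3\eta)y_t+\tfrac12\beta\nu\eta^{3/2}-o(1).
\]
Iterating and using $e_t\ge y_t$ proves the claim.
\end{proof}

\begin{remark}[Relation to exact output projection]
Keep the kernel of Proposition~\ref{prop:sqrt} and take $\C=\{w:w_2\ge1\}$. If the safety block is replaced by an exact projection of the outputs, the iteration becomes $v\mapsto\Pi(v-\eta Hv)$. For every $\eta$ it fixes $(-\nu,1,0)$, at distance $\nu$ from $v^\star$. This is the classical mismatch between a scaled gradient and a Euclidean projection~\cite{bertsekas}. Refreshed safety steps use the same kernel as the performance step, and by Theorem~\ref{thm:smooth} their bias vanishes with $\eta$. The drift that~\eqref{eq:old} counts as a second error cancels the first one here.
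\end{remark}

\section{Conclusion}

Under relative errors alone, the limiting error of interleaved training is controlled by $d$ exactly when $\kappa^2+\kappa_S^2<1$. Its worst value is $Ed$, which falls to $d\tan(\phi+\psi)$ as the steps shrink. For smooth policies with a uniformly positive tangent kernel and contracting safety steps, the worst limiting error has order $\sqrt\eta$, and decreasing steps remove it. As in~\cite{cao}, the results apply to convex safe sets and a fixed set of training states. Theorem~\ref{thm:smooth} does not cover ReLU networks, minibatches, or adaptive optimizers. These extensions, and the exact constant for intermediate values of $\alpha_{\max}$, remain open.

\end{document}
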